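# Finite-gain controller design for deep delay liftings with Lipschitz errors is optimal up to a universal factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman-based feedback designs commonly obtain their stability guarantees by treating the truncation error of a lifted model as an uncertainty of finite gain. This appears wasteful, since the error is a fixed function which a controller could learn. In this paper, we bound what such learning can achieve. We consider any fixed discrete-time surrogate with measured state and stabilizable linearization whose error is an unknown Lipschitz function of the last $d$ states and inputs. We prove that, once $d$ exceeds a threshold depending on the surrogate, no deterministic causal controller can guarantee stability beyond a universal multiple of the margin certified by the finite-gain linear matrix inequality. The factor, $10^7$ in our proof, is independent of the system matrices and of all dimensions. For linear single-input surrogates whose error enters with the input and depends only on states, the best improvement lies asymptotically between $\sqrt2$ and $2$. Finally, an oscillator example shows that no universal factor exists for any fixed $d$.

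## 1. Introduction

A model learned from data rarely matches a nonlinear system exactly, and a stability guarantee has to account for the mismatch. A basic question in data-driven control is therefore how much model error a controller can tolerate, and whether a tractable design comes close to this limit.

The Koopman operator leads to surrogates in lifted coordinates which can be fitted by least squares (Korda and Mezić, 2018). Strässer et al. (2023) bound the truncation error of a bilinear surrogate by a multiple of the lifted state and obtain a stabilizing controller from a linear matrix inequality (LMI). One of their liftings consists of delay coordinates, for which the error enters only a few coordinates and can be bounded through Lipschitz continuity. Such finite-gain bounds have since become a standard route to closed-loop guarantees (Strässer et al., 2026a), and delay embeddings have been used to treat input-output data (Strässer et al., 2026b). However, a finite-gain bound compares the error only with its value at the origin. Strässer et al. (2023) suggest as future work to impose Lipschitz continuity at every measured sample, which confines the error to a shrinking envelope (Calliess, 2014). One may hope for much larger margins in this way, in particular if the envelope is updated online.

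Two lines of research bear on this question. Converse small-gain theorems show that nonlinear controllers do not enlarge the margin against unstructured time-varying uncertainty (Poolla and Ting, 1987). Such uncertainty cannot be learned, so these theorems do not apply to a fixed function. For fixed functions, Xie and Guo (2000) show that the critical Lipschitz constant of the scalar system $x_{k+1}=f(x_k)+u_k$ with bounded noise is $3/2+\sqrt2$, whereas the finite-gain argument stops at $1$. Zhang and Guo (2002) and Ma (2008) derive impossibility conditions for scalar autoregressions of higher order, and Liu (2026) gives a game-theoretic characterization for vector-valued systems. To our knowledge, no plant-independent comparison with the finite-gain margin is available for general plants, where the input may be unable to cancel the unknown term.

In this paper, we provide such a comparison for deep delay liftings. Let $L_d^{\rm fg}$ be the margin of the finite-gain LMI for a lifting of depth $d$. Let $L_d^*$ be the supremum of the Euclidean Lipschitz constants for which some deterministic causal state-feedback controller guarantees stability. For every fixed surrogate with stabilizable linearization and all sufficiently large $d$, we prove
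$$
L_d^{\rm fg}\le L_d^*\le 10^7L_d^{\rm fg}. \tag{1}
$$
The constant is large and not optimized, but it does not grow with unstable poles, resonances, input delays, underactuation, or dimension. The impossibility result also covers bilinear terms and finite sets of offline data. We further show that the constant cannot be smaller than $\sqrt2$ and that the required depth has to depend on the surrogate.

The main difficulty is that a destabilizing error sequence must come from one Lipschitz function. The controller can try to revisit an earlier lifted state and thereby force an earlier error value. We construct a worst-case signal which prevents this for all time lags at once.

*Outline:* Section 2 introduces the problem and the finite-gain design. In Section 3, we construct the worst-case signal. Section 4 contains the main result and sharper bounds for matched errors. Section 5 gives an example on the role of the depth, and Section 6 concludes.

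*Notation:* We write $|\cdot|$ for the Euclidean norm, $|x|_P^2=x^\top Px$, and $\star$ for symmetric blocks. The transpose involves no complex conjugation. A sequence $h=(h_k)_{k\ge0}$ is extended by zero and identified with $h(\zeta)=\sum_kh_k\zeta^k$, so that products are convolutions. Its $\ell_2$- and $\ell_1$-norms are $\|h\|$ and $\|h\|_1$. A *lag* is an element $s\in\{1,2,\dots\}\cup\{\infty\}$. For any sequence $v$, we set $v_k^{(s)}=v_k-v_{k-s}$ and $v^{(\infty)}=v$. Accordingly, powers with exponent $\infty$ are read as zero.

## 2. Delay liftings with Lipschitz errors

### 2.1 Problem setting

We consider
$$
x_{k+1}=Ax_k+Bu_k+r(y_k)+B_ww_k,\qquad w_k=\varepsilon(z_k), \tag{2}
$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $w_k\in\mathbb R^l$, and the delay lifting
$$
y_k=Cx_k+Du_k=\begin{bmatrix}x_k\\Wu_k\end{bmatrix},\qquad z_k=(y_k,\dots,y_{k-d+1}). \tag{3}
$$
The matrices $A,B,B_w,W$ and the function $r$ form the known surrogate and do not depend on $d$. The truncation error $\varepsilon$ is an unknown element of
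$$
\mathcal E_L=\{\varepsilon\mid\varepsilon(0)=0,\ |\varepsilon(z)-\varepsilon(z')|\le L|z-z'|\text{ for all }z,z'\}.
$$

**Assumption 1.** The pair $(A,B)$ is stabilizable, $B_w\ne0$, $r(0)=0$, and $|r(y)|=o(|y|)$ as $y\to0$.

For $W=I$, the lifting stores states and inputs, and $r$ may be a bilinear term $uB_1x$. For $W=0$, it stores only states. The state $x$ may itself contain a fixed number of past inputs and outputs.

The system is at rest before time zero, i.e., $x_k=0$ and $u_k=0$ for $k<0$. A *controller* is any deterministic rule which chooses $u_k$ as a function of $x_0,\dots,x_k$. It may use the surrogate, $L$, $d$, and offline data, and we require neither continuity nor finite memory.

**Definition 2.** A controller *tolerates* $L$ if for every $\rho>0$ there is $\delta>0$ such that $|x_0|\le\delta$ implies $\sup_k|y_k|\le\rho$ for all $\varepsilon\in\mathcal E_L$. We denote by $L_d^*$ the supremum of all $L$ tolerated by some controller.

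**Remark 3.** Membership in $\mathcal E_L$ is the only prior knowledge about the error. Knowing a bound on its second derivatives, or that it depends on only a few entries of $z$, leads to a different problem.

### 2.2 Finite-gain controller design

Let $A_K=A+BK$ and $C_K=C+DK$, and define
$$
\gamma=\inf_{A_K\text{ Schur}}\|C_K(\lambda I-A_K)^{-1}B_w\|_{H_\infty},\qquad L_d^{\rm fg}=\frac1{\gamma\sqrt d}. \tag{4}
$$
Assumption 1 gives $0<\gamma<\infty$. By the bounded real lemma, $L<L_d^{\rm fg}$ holds if and only if there are $P\succ0$, $Y$, and $\tau>0$ with
$$
\begin{bmatrix}P-\tau B_wB_w^\top&0&AP+BY\\ \star&\tau I&\sqrt d\,L(CP+DY)\\ \star&\star&P\end{bmatrix}\succ0. \tag{5}
$$
This is the robust LMI of Strässer et al. (2023) adapted to (2), with the error confined to its channel and without the blocks for the bilinear term.

**Proposition 4.** Let Assumption 1 and (5) hold. Then $u=YP^{-1}x$ renders (2) locally exponentially stable, uniformly in $\varepsilon\in\mathcal E_L$. Hence, $L_d^*\ge L_d^{\rm fg}$.

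*Proof.* For $K=YP^{-1}$, the bounded real lemma gives $X\succ0$ and $\gamma'$ with $\gamma'\sqrt d\,L<1$ such that
$$
|A_Kx+B_ww|_X^2-|x|_X^2\le\gamma'^2|w|^2-|C_Kx|^2.
$$
In closed loop, $V_k=|x_k|_X^2+\sum_{i=1}^{d-1}\frac{d-i}d|y_{k-i}|^2$ lies between positive multiples of $|z_k|^2$ and satisfies
$$
V_{k+1}-V_k\le-\left(\tfrac1d-\gamma'^2L^2\right)|z_k|^2+o(|z_k|^2).\qquad\square
$$

## 3. Worst-case error signals

We first describe $\gamma$ without reference to a controller. We then use this description to find a signal whose differences at all lags are hard to reject. Assumption 1 holds throughout.

### 3.1 Dual description of the margin

A *test pair* is a finitely supported complex sequence $(p_k,q_k)_{k\ge0}$ satisfying
$$
p_k=A^\top p_{k+1}+C^\top q_k,\qquad 0=B^\top p_{k+1}+D^\top q_k. \tag{6}
$$
Note that $q$ determines $p$. For $h\in\ell_2(\mathbb C^l)$, we define the seminorm
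$$
[h]=\sup\Big\{\Big|\sum_kp_k^\top B_wh_k\Big|\ \Big|\ (p,q)\text{ test pair},\ \|q\|\le1\Big\}. \tag{7}
$$
The next lemma is a state-space form of classical $H_\infty$ duality (cf. Sarason, 1967).

**Lemma 5.** The supremum of $\|B_w^\top p\|$ over test pairs with $\|q\|\le1$ equals $\gamma$. Equivalently, $\sup_{\|h\|\le1}[h]=\gamma$.

*Proof.* Denote the supremum by $\hat\gamma$. If $A_K$ is Schur, (6) gives $p_k=A_K^\top p_{k+1}+C_K^\top q_k$, and thus $p_k=\sum_{j\ge0}(A_K^\top)^jC_K^\top q_{k+j}$. This implies $\hat\gamma\le\gamma$ and $|p_0|\le c\|q\|$ for some constant $c$.

Now let $\gamma'>\hat\gamma$. For $\pi\in\mathbb R^n$, let $V(\pi)$ be the infimum of $\gamma'^2\|q\|^2-\|B_w^\top p\|^2$ over real test pairs with $p_0=\pi$. Such pairs exist, since we may take $q_0=(\pi,0)$ and all later entries zero. As the infimum of a nonnegative quadratic form over the fibers of a linear map, $V$ is a quadratic form $|\pi|_Q^2$. Moreover, $Q\succeq(\gamma'^2-\hat\gamma^2)c^{-2}I$.

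Put $X=Q+B_wB_w^\top$. Prepending one step to a test pair shows that
$$
|A^\top\pi+C^\top\theta|_X^2\le|\pi|_Q^2+\gamma'^2|\theta|^2\quad\text{whenever }B^\top\pi+D^\top\theta=0.
$$
Thus, $(\pi,\theta)\mapsto A^\top\pi+C^\top\theta$ is a contraction on this subspace. Composing it with the orthogonal projection for the norm on the right gives a contraction on the whole space. This contraction agrees with the original map on the subspace, so it equals $A_K^\top\pi+C_K^\top\theta$ for some $K$. Its transpose is a contraction for the dual norms, i.e.,
$$
|A_Kx|_{Q^{-1}}^2+\gamma'^{-2}|C_Kx|^2\le|x|_{X^{-1}}^2.
$$
Since $|a+B_ww|_{X^{-1}}^2\le|a|_{Q^{-1}}^2+|w|^2$ for all $a,w$, we obtain
$$
|A_Kx+B_ww|_{X^{-1}}^2-|x|_{X^{-1}}^2\le|w|^2-\gamma'^{-2}|C_Kx|^2.
$$
As $|C_Kx|\ge|x|$, the matrix $A_K$ is Schur, and $\gamma\le\gamma'$ follows. $\square$

Let $\mathcal H$ be the Hilbert space dual to the space of all $q$ occurring in test pairs. Let $\mathcal Th\in\mathcal H$ be the functional $q\mapsto\sum_kp_k^\top B_wh_k$, so that $[h]=\|\mathcal Th\|$. Deleting the first entry maps test pairs to test pairs and does not increase $\|q\|$. The transpose of this operation is a contraction $S$ on $\mathcal H$ with $\mathcal T(\zeta h)=S\mathcal Th$. For scalar $\phi$ analytic on the closed unit disc, von Neumann's inequality therefore yields
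$$
[\phi h]=\|\phi(S)\mathcal Th\|\le\max_{|\zeta|\le1}|\phi(\zeta)|\,[h]. \tag{8}
$$

### 3.2 One signal for all lags

For $|\mu|<1$, let $\kappa_\mu(\zeta)=\sqrt{1-|\mu|^2}/(1-\mu\zeta)$. We use the reproducing kernel thesis of Bonsall (1984) in the following form (Treil, 2012, Thm. 1.1). If $(b_j)_{j\ge0}$ is square-summable in a separable Hilbert space, then the Hankel operator $(\mathcal G\phi)_j=\sum_kb_{j+k}\phi_k$ on scalar sequences satisfies
$$
\|\mathcal G\|\le2\sqrt e\,\sup_{|\mu|<1}\|\mathcal G\kappa_\mu\|.
$$
For vector-valued arguments, the constant grows with the dimension (Nazarov et al., 2002). We avoid this loss by splitting off an all-pass factor.

Given $\mu$, define the filter and the weights
$$
F(\zeta)=\frac{1-|\mu|}{1-\mu\zeta},\qquad\omega_s=\|F^{(s)}\|_1\ \ (s<\infty),\qquad\omega_\infty=2. \tag{9}
$$
Then $\|F\|_1=1$ and $\omega_s=1-|\mu|^s+|1-\mu^s|$. Hence, every lag satisfies $1-|\mu|\le\omega_s\le2$ and $\omega_s\le2|1-\mu^s|$.

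**Lemma 6.** There are $|\mu|<1$ and $g\in\ell_1(\mathbb C^l)$ with $\|g\|=1$ such that
$$
[F^{(s)}g]\ge2.5\cdot10^{-6}\,\gamma\,\omega_s\quad\text{for every lag }s. \tag{10}
$$

*Proof.* By Lemma 5, there is a polynomial $h$ with $\|h\|=1$ and $[h]>0.99\gamma$. The Fejér–Riesz theorem gives a scalar polynomial $\phi$ without zeros in the open disc such that $|\phi|=|h|$ on the unit circle. Then $\Theta=h/\phi$ is rational with $|\Theta|=1$ on the circle, and it has no poles in the closed disc. Put $b=\mathcal T\Theta$.

We pass to a Hankel operator as in the treatment of the Weiss conjecture by Jacob and Partington (2001) and Harper (2006). For $0<t<1$ and $\Omega=(I-t^2S^*S)^{1/2}$, every $v\in\mathcal H$ satisfies $\|v\|^2=\sum_j\|\Omega(tS)^jv\|^2$. The cited theorem with $b_j=\Omega(tS)^jb$ thus gives
$$
\|\phi(tS)b\|\le2\sqrt e\,\sup_\mu\|\kappa_\mu(tS)b\|\le2\sqrt e\,\sup_\mu[\kappa_\mu\Theta].
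$$
The last step holds because $\kappa_\mu(tS)$ equals $\kappa_{t\mu}(S)$ times a factor in $(0,1]$. As $t\to1$, the left side tends to $[h]$. Since $0.99/(2\sqrt e)>0.3$, there is $\mu$ for which $g=\kappa_\mu\Theta$ satisfies $[g]\ge0.3\gamma$. On the circle, $|g|^2$ is the Poisson kernel of $\bar\mu$. In particular, $\|g\|=1$.

Fix a lag $s$. The functions $\varphi_1=F$ and $\varphi_2=1-\zeta^s$ have nonnegative real part on the closed disc. Set
$$
\tau_i=\frac{|\varphi_i(\bar\mu)|}{100},\qquad\beta_i=\frac{\tau_i}{\tau_i+\varphi_i}.
$$
Then $|1-\beta_i|\le1$, and $\operatorname{Re}(1/\beta_i)\ge1$ gives $|\beta_i|^2\le\operatorname{Re}\beta_i$. By the Poisson formula,
$$
\|\beta_ig\|^2\le\operatorname{Re}\beta_i(\bar\mu)\le0.01.
$$
Now decompose
$$
g=\beta_1g+(1-\beta_1)\beta_2g+\frac{F^{(s)}g}{(\tau_1+\varphi_1)(\tau_2+\varphi_2)}.
$$
Applying Lemma 5 to the first two terms and (8) to the third yields
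$$
0.3\gamma\le0.2\gamma+\frac{[F^{(s)}g]}{\tau_1\tau_2}.
$$
Finally, $F(\bar\mu)=1/(1+|\mu|)$ gives $\tau_1\ge1/200$, and $\tau_2=|1-\mu^s|/100\ge\omega_s/200$. This proves (10). $\square$

## 4. Limits of learning controllers

We construct the error values $w_k$ first and the function $\varepsilon$ afterwards. Section 4.1 separates the trajectory from its own past over one time interval. Section 4.2 joins such intervals to prove the main result, and Section 4.3 treats matched errors.

### 4.1 Error sequences on one stage

Fix a controller and $x_0\ne0$. Put $w_k=0$ for $k<0$. Further, put $r_k=r(y_k)$ for $k\ge0$, $r_{-1}=x_0$, and $r_k=0$ for $k<-1$. Then
$$
x_{k+1}=Ax_k+Bu_k+B_ww_k+r_k\quad\text{for all }k\in\mathbb Z, \tag{11}
$$
and the differences at any lag satisfy the same equation.

We divide time into stages $I_i=\{iT,\dots,(i+1)T-1\}$ with amplitudes $0<a_0\le a_1\le\cdots$, where $a_i$ is fixed at the start of stage $i$. Given numbers $\xi_j$ of modulus one, we set
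$$
\nu_k=a_i\operatorname{sat}\Big(\sum_{j=iT}^kg_{k-j}\xi_j\Big)\quad(k\in I_i),\qquad w=\operatorname{Re}(F\nu), \tag{12}
$$
where $\operatorname{sat}$ is the projection onto the ball of radius $H$ in $\mathbb C^l$. For every choice of the $\xi_j$ and every lag,
$$
|w_k^{(s)}|\le H\omega_sa_i\quad(k\in I_i). \tag{13}
$$

We draw the $\xi_j$ independently and use one of two parameter choices. In both, $h$ describes the unsaturated response: without saturation, $\mathbb E(\bar\xi_jw_k)=a_ih_{k-j}$ within a stage, given the earlier stages. The number $\eta_0$ bounds the root mean square change that $\operatorname{sat}$ makes to its argument.

*General choice:* Take $F$ and $g$ from Lemma 6, $H=8$, and $\xi_j$ uniform on $\{\pm1,\pm\mathrm i\}$. Since $\mathbb E\xi_j^2=0$, we have $h=Fg/2$. By Hoeffding's inequality in Hilbert space (Pinelis, 1994, Thm. 3.5), the argument of $\operatorname{sat}$ has norm above $t$ with probability at most $2e^{-t^2/2}$. Its mean square change is thus at most $\int_0^\infty4te^{-(8+t)^2/2}\,dt\le4e^{-32}$. We set $\eta_0=2e^{-16}<2.3\cdot10^{-7}$ and $\sigma=1.25\cdot10^{-7}\gamma$.

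*Matched choice:* Suppose $B_w=B$ and $W=0$. By (6), $[h]$ then depends only on $h_0$. Its square is a Hermitian form that is invariant under conjugation, so Lemma 5 gives a real unit vector $v$ with $[v]=\gamma$. Take $\mu=0$, $g(\zeta)=v$, $H=1$, and $\xi_j$ uniform on $\{\pm1\}$. Then $F=1$, $h=v$, $\omega_s=2$, and $\eta_0=0$. We let $\sigma$ be any number in $(0,\gamma/2)$.

In both cases,
$$
[h^{(s)}]>(\sigma H+\gamma\eta_0)\,\omega_s\quad\text{for every lag }s. \tag{14}
$$

**Lemma 7.** For either choice, there is $T_0$, depending only on $(A,B,B_w,W)$ and $\sigma$, with the following property. If $T\ge T_0$, then for any controller and any earlier stages, the numbers $\xi_j$, $j\in I_i$, can be chosen such that
$$
\sum_{k\in I_i}|r_k^{(s)}|\le a_iT^{2/3}\quad\Longrightarrow\quad\sum_{k\in I_i}|y_{k+1}^{(s)}|^2\ge(\sigma H\omega_sa_i)^2T \tag{15}
$$
holds for all $s\in\{1,\dots,T^2\}\cup\{\infty\}$.

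*Proof.* Write $I=I_i$ and $a=a_i$. For each lag, choose a test pair with $\|q\|\le1$ which witnesses (14), rotated such that the sum in (7) is real and positive. The pair for $s=\infty$ also serves all lags beyond its support, since $\omega_s\le\omega_\infty$. Hence, finitely many pairs suffice. They are supported in a common interval $[0,\Lambda)$ and satisfy
$$
\sum_kp_k^\top B_wh_k^{(s)}\ge(\sigma H+\gamma\eta_0)\omega_s+\eta \tag{16}
$$
with a common $\eta>0$. Below, $c>0$ and the constants in $O(\cdot)$ depend only on $(A,B,B_w,W)$ and $\sigma$.

Fix $s$ and its test pair. By (6), $q_j^\top(Cx+Du)=p_j^\top x-p_{j+1}^\top(Ax+Bu)$. Telescoping along (11) gives
$$
\sum_{k\ge j}q_{k-j}^\top y_{k+1}^{(s)}=\theta_j+\sum_{k\ge j}p_{k-j}^\top\big(B_ww_k^{(s)}+r_k^{(s)}\big),
$$
where $\theta_j=p_0^\top(Ax_j^{(s)}+Bu_j^{(s)})$. Let $I'=\{j\in I\mid j+\Lambda\in I\}$ and
$$
\psi_k=\sum_{j\in I'}q_{k-j}\bar\xi_j,\qquad\chi_k=\sum_{j\in I'}p_{k-j}\bar\xi_j.
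$$
Multiplying by $\bar\xi_j$ and summing over $j\in I'$ yields
$$
\sum_{k\in I}\psi_k^\top y_{k+1}^{(s)}=M+Z+\sum_{k\in I}\chi_k^\top r_k^{(s)} \tag{17}
$$
with $M=\sum_{j\in I'}\bar\xi_j\theta_j$ and $Z=\sum_{k\in I}\chi_k^\top B_ww_k^{(s)}$.

First, we estimate expectations. We have $\mathbb E\|\psi\|^2\le T$ and, by Lemma 5, $\mathbb E\|B_w^\top\chi\|^2\le\gamma^2T$. Split $w^{(s)}$ into three parts.

- The part from earlier stages is fixed and contributes nothing to $\mathbb EZ$, since $\mathbb E\chi_k=0$.
- The unsaturated part of the current stage contributes $a|I'|\sum_kp_k^\top B_wh_k^{(s)}$.
- The saturation error has expected squared $\ell_2$-norm at most $(a\omega_s\eta_0)^2T$ by Young's inequality. By Cauchy–Schwarz, its contribution has modulus at most $aT\gamma\eta_0\omega_s$.

Together with (16), this gives $\operatorname{Re}\mathbb EZ\ge aT(\sigma H\omega_s+\eta)-O(a)$.

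Next, we use concentration. The entries of $\psi$, $\chi$, and $w^{(s)}/a$ are $O(1)$. Changing one $\xi_j$ changes each of these sequences by $O(1)$ in the $\ell_1$-norm, because $g\in\ell_1$ and $\operatorname{sat}$ is nonexpansive. It therefore changes $\|\psi\|^2$ and $Z/a$ by $O(1)$. By the bounded differences inequality (McDiarmid, 1989),
$$
\|\psi\|^2\le T+T^{3/4},\qquad\operatorname{Re}Z\ge aT(\sigma H\omega_s+\eta)-O(aT^{3/4}) \tag{18}
$$
holds except with probability $2e^{-c\sqrt T}$.

Suppose that (18) holds but (15) fails. Then the left side of (17) has modulus at most $aT\sigma H\omega_s+O(aT^{3/4})$, and the last term in (17) is $O(aT^{2/3})$. For large $T$, this forces $\operatorname{Re}M\le-\eta aT/2$. Moreover, $\theta_j=p_0^\top(x_{j+1}^{(s)}-B_ww_j^{(s)}-r_j^{(s)})$ gives $\sum_{j\in I'}|\theta_j|^2=O(a^2T^{4/3})$.

Since the controller is causal, $\theta_j$ is determined before $\xi_j$ is drawn. Applying Hoeffding's lemma conditionally at each step gives
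$$
\mathbb E\exp\Big(-t\operatorname{Re}M-\frac{t^2}2\sum_{j\in I'}|\theta_j|^2\Big)\le1\quad\text{for all }t>0.
$$
By Markov's inequality, the two bounds on $M$ and $\theta_j$ hold together with probability at most $e^{-cT^{2/3}}$. Thus, (15) fails for one of the $T^2+1$ lags with probability at most $(T^2+1)(2e^{-c\sqrt T}+e^{-cT^{2/3}})$, which is less than one for large $T$. $\square$

### 4.2 Bound for general surrogates

We are now ready to prove the main result.

**Theorem 8.** Let Assumption 1 hold. There is $d_0$, depending only on $(A,B,B_w,W)$, such that the following holds for all $d\ge d_0$ and $L\ge10^7L_d^{\rm fg}$.

(a) Let a finite, possibly empty set of samples $(\hat z_j,\hat w_j)$ of a function in $\mathcal E_{L'}$ with $L'<L$ be given. Then there is $\rho>0$ such that, for every controller and every $x_0\ne0$, some $\varepsilon\in\mathcal E_L$ interpolating the samples yields $\sup_k|y_k|>\rho$.

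(b) If $r=0$, then for every controller and every $x_0\ne0$, some $\varepsilon\in\mathcal E_L$ makes $|z_k|$ grow at least exponentially.

In particular, (1) holds for all $d\ge d_0$.

*Proof.* We show, for either parameter choice and any fixed $\Gamma>1/\sigma$, that (a) and (b) hold for large $d$ and all $L\ge L_0:=\Gamma/\sqrt d$. The general choice with $\Gamma=10^7/\gamma$ gives the theorem.

*Step 1: Choice of the amplitudes.* Fix an integer $J\ge2$ and $\vartheta>1$ with
$$
\Gamma\sigma\vartheta^{-J}\sqrt{1-1/J}>1. \tag{19}
$$
Put $T=\lfloor d/J\rfloor$ and $\alpha=L_0/(2H\vartheta^J)$, so that $1/\alpha=O(\sqrt T)$. A controller may deliberately generate large states to collect data, and the amplitude has to follow such excursions. We therefore define
$$
R_k=\max_{j\le k}|y_j|,\qquad\Delta_i=\max_{(i-1)T<k\le iT}(R_k-R_{k-1}),
$$
$$
a_i=\max\{\vartheta a_{i-1},\,\alpha\Delta_i\},\qquad a_{-1}=0.
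$$
The number $a_i$ is determined by the values $w_k$ with $k<iT$. We can thus construct the trajectory stage by stage using Lemma 7.

Call $i\ge0$ a *restart* if $a_i=\alpha\Delta_i$. Since $\Delta_0=|y_0|\ge|x_0|>0$, the index $0$ is a restart and $a_0>0$. For large $d$,
$$
R_{iT}\le T\sum_{j=0}^i\Delta_j\le\frac{T\vartheta}{\alpha(\vartheta-1)}\,a_i\le T^2a_i. \tag{20}
$$

*Step 2: Separation of the lifted states.* Choose $\rho>0$ such that $|r(y)|\le|y|/T^4$ for $|y|\le\rho$. If $r=0$, we allow $\rho=\infty$. We claim that
$$
L_0|z_t^{(s)}|\ge H\omega_sa_i\quad\text{for every lag }s\text{ and all }t\in I_i\text{ with }R_t\le\rho. \tag{21}
$$
Note that $z_t$ contains all $y_k$ with $(i-J+1)T\le k\le iT$.

Suppose first that $\{i-J+2,\dots,i\}$ contains a restart, and let $j$ be the last one. Then $a_i\le\vartheta^J\alpha\Delta_j$. Moreover, $z_t$ contains an entry $y_k$ with $|y_k|=R_{k-1}+\Delta_j$, so $|y_k^{(s)}|\ge\Delta_j$ for every lag. Hence, $L_0|z_t^{(s)}|\ge L_0\Delta_j\ge2Ha_i$, which gives (21).

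Otherwise, $i-J+1\ge0$ and $a_j=\vartheta^{j-i}a_i$ for $i-J+1\le j\le i$. By (20), $|r_k|\le a_i/T^2$ for $0\le k\le iT$. Further, $|r_{-1}|\le a_0/\alpha=O(a_0\sqrt T)$. For large $d$, the premise of (15) therefore holds in each of the stages $i-J+1,\dots,i-1$. Summing over these stages gives
$$
|z_t^{(s)}|\ge\sigma H\omega_s\vartheta^{-J}a_i\sqrt{(J-1)T}\quad\text{for }s\le T^2\text{ and }s=\infty. \tag{22}
$$
For $T^2<s<\infty$, we have $t-s<(i+1-T)T$, and (20) yields
$$
|z_{t-s}|\le\sqrt d\,T^2\vartheta^{1-T}a_i=o(a_i)\quad\text{as }d\to\infty.
$$
Since $|z_t^{(s)}|\ge|z_t|-|z_{t-s}|$ and $\omega_s\le\omega_\infty$, the bound (22) extends to these lags up to a factor $1-o(1)$. Finally, $L_0\sqrt{(J-1)T}\to\Gamma\sqrt{1-1/J}$, so (19) gives (21) for large $d$. All thresholds on $d$ depend only on $(A,B,B_w,W)$, $\sigma$, and $\Gamma$.

*Step 3: Construction of the error function.* Let $t^*\le\infty$ be the first time with $|y_{t^*}|>\rho$. By (13) and (21),
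$$
|w_t-w_j|\le L_0|z_t-z_j|,\qquad|w_t|\le L_0|z_t|\qquad(0\le j\le t<t^*).
$$
By the theorem of Kirszbraun (1934), a Lipschitz map on any subset of a Euclidean space with values in a Euclidean space extends to the whole space with the same constant. Hence, there is $\varepsilon\in\mathcal E_L$ with $\varepsilon(z_t)=w_t$ for $t<t^*$. By induction, the closed loop with this $\varepsilon$ reproduces the constructed trajectory up to time $t^*$.

For $s=\infty$, (21) gives $L_0|z_t|\ge2Ha_0\vartheta^{\lfloor t/T\rfloor}$ for $t<t^*$. With $\rho=\infty$, this proves (b). For finite $\rho$, it shows that $t^*<\infty$.

It remains to include the samples in (a). Choose $\rho$ finite and so small that also $2L\sqrt d\,\rho\le(L-L')|\hat z_j|$ for all $\hat z_j\ne0$. For these samples and $t<t^*$,
$$
|w_t-\hat w_j|\le L\sqrt d\,\rho+L'|\hat z_j|\le L\big(|\hat z_j|-\sqrt d\,\rho\big)\le L|z_t-\hat z_j|.
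$$
The samples can thus be added before applying the extension theorem. $\square$

**Remark 9.** Theorem 8 turns infeasibility of the LMI into an impossibility certificate. If $d\ge d_0$ and (5) is infeasible at $10^{-7}L$, then no controller tolerates $L$. This includes online re-identification, predictive control, and designs based on a Lipschitz envelope. The radius in (a) depends on the samples, so the theorem does not exclude practical stabilization from dense data.

### 4.3 Sharper bounds for matched errors

In the Van der Pol example of Strässer et al. (2023), the nonlinearity enters the same equation as the input. For this structure, learning does enlarge the margin, but only by a small factor.

**Theorem 10.** Let Assumption 1 hold with $B_w=B$, $W=0$, and $r=0$. Then $\limsup_{d\to\infty}L_d^*/L_d^{\rm fg}\le2$. If $m=1$, then also $\liminf_{d\to\infty}L_d^*/L_d^{\rm fg}\ge\sqrt2$.

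*Proof.* The upper bound follows from the proof of Theorem 8 with the matched choice and $\sigma\uparrow\gamma/2$.

For the lower bound, let $L=\ell L_d^{\rm fg}$ with fixed $\ell<\sqrt2$. Choose $\theta=1/\sqrt2+\eta$ with $\eta>0$ and a stabilizing $K$ whose norm $\gamma'$ in (4) satisfies $\ell\theta\gamma'<\gamma$.

As $B\ne0$, the past values $w_j$ can be computed from the measurements. Together with $(z_{-1},w_{-1})=(0,0)$, they confine $w_k$ to the Lipschitz envelope (cf. Calliess, 2014)
$$
\bigcap_{-1\le j<k}\big[w_j-L|z_k-z_j|,\ w_j+L|z_k-z_j|\big].
$$
Let $\tilde w_k$ be its midpoint and apply $u_k=Kx_k-\tilde w_k$. With $e_k=w_k-\tilde w_k$, we get $x_{k+1}=A_Kx_k+Be_k$. Both points $\tilde w_k\pm e_k$ lie in the envelope, so
$$
|e_k|+|\tilde w_k-w_j|\le L|z_k-z_j|\qquad(-1\le j<k). \tag{23}
$$

Fix $t$ and let $R=\max_{k\le t}|z_k|$. For $k\le t$ and $0\le j<k$, (23) gives
$$
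|e_k|+|\tilde w_k|\le LR,\qquad|e_k|+|e_j|\le L|z_k-z_j|+|\tilde w_k-\tilde w_j|.
$$
Among $N$ points in a ball of radius $R$, two have distance at most $R\sqrt{2N/(N-1)}$, as follows by averaging the squared distances. Fix $N$ such that this distance is at most $(\sqrt2+\eta)R$, and put $N_0=N\lceil2/\eta\rceil$.

At most $N_0$ times $k\le t$ satisfy $|e_k|>\theta LR$. Otherwise, $N$ of them would have $\tilde w_k$ in a common interval of length $\eta LR$. Two of these would give $2\theta LR<(\sqrt2+2\eta)LR$, a contradiction.

Since $A_K$ is Schur, all states up to time $t$ are $O(|x_0|+LR)$. Splitting each window into its free and forced response yields
$$
R\le c\,(|x_0|+LR)+\gamma'LR\sqrt{\theta^2d+N_0}
$$
with $c$ independent of $d$, $t$, and $\varepsilon$. As $d\to\infty$, the coefficient of $R$ on the right tends to $\ell\theta\gamma'/\gamma<1$. For large $d$, we conclude that $\sup_k|z_k|\le c'|x_0|$ for all $\varepsilon\in\mathcal E_L$. $\square$

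## 5. Example

In this section, we show that $d_0$ in Theorem 8 has to depend on the surrogate. The mechanism is the classical gap between the Popov and the circle criterion. Fix $d$ and $0<\beta<1$, and consider the Euler-discretized oscillator
$$
b_{k+1}=b_k+\tau v_k,\qquad v_{k+1}=v_k+\tau(-b_k-\beta v_k+w_k)
$$
with state $x_k=(b_k,\tau v_k)$ and $B=0$, $W=0$, $r=0$. Its matrix $A$ is Schur for $0<\tau<\beta$. At $\lambda=e^{\mathrm i\tau}$, the modulus of the transfer function from $w$ to $b$ tends to $1/\beta$ as $\tau\to0$. Hence, $\gamma\ge1/(2\beta)$ for small $\tau$.

Let $L=1/(2\sqrt d)$ and $\varepsilon\in\mathcal E_L$. Denote by $\phi(b)$ the value of $\varepsilon$ on the window whose states all equal $(b,0)$. Then $\phi$ is $\frac12$-Lipschitz, $\phi(0)=0$, and
$$
|w_k-\phi(b_k)|\le c\tau\sum_{i=0}^{d-1}|v_{k-i}|\qquad(k\ge d).
$$
Here and below, $c$ depends only on $d$ and $\beta$. The function
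$$
V(b,v)=\tfrac12v^2+\tfrac\beta2bv+\tfrac{\beta^2}4b^2+\int_0^b(t-\phi(t))\,dt
$$
has a Lipschitz gradient and lies between positive multiples of $b^2+v^2$, uniformly in $\varepsilon$. Its derivative along $(v,-b-\beta v+\phi(b))$ equals
$$
-\tfrac\beta2v^2-\tfrac\beta2b(b-\phi(b))\le-\tfrac\beta4(b^2+v^2).
$$
Writing $V_k=V(b_k,v_k)$ and $U_k=b_k^2+v_k^2$, we obtain
$$
V_{k+1}-V_k\le-\tfrac{\beta\tau}4U_k+c\tau^2\sum_{i=0}^{d-1}U_{k-i}\qquad(k\ge d).
$$
For $cd\tau<\beta/4$, summation bounds $V_k$ by a multiple of $\sum_{j=0}^dU_j$, and thus by a multiple of $|x_0|^2$, uniformly in $\varepsilon$. Hence, $L$ is tolerated and
$$
L_d^*/L_d^{\rm fg}\ge\gamma/2\ge1/(4\beta).
$$
Letting $\beta\to0$ shows that, for every fixed $d$, the ratio is unbounded over all surrogates.

## 6. Conclusion

We compared the finite-gain design for delay liftings with all deterministic causal state-feedback controllers. For every fixed surrogate with stabilizable linearization and sufficiently large depth, one LMI determines the largest tolerable Lipschitz constant of the truncation error up to a universal factor. In this regime, a stability guarantee beyond that factor requires more prior knowledge than a Lipschitz constant. The best universal factor lies between $\sqrt2$ and $10^7$. Its value, an explicit estimate of the required depth, and the case of an unmeasured state remain open.
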